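# THE NONREAL EIGENVALUES OF THE TRUST-REGION PENCIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary solution of a trust-region subproblem (TRS) in $n$ variables can be found from the rightmost eigenpair of a $2n\times 2n$ matrix pencil. As many as $2n-2$ of the eigenvalues are nonreal, and we determine which lists of them can occur. If $m$ conjugate pairs have real parts between two real Lagrange multipliers $a<b$, then these $2m+2$ numbers form the entire spectrum of a TRS in $m+1$ variables. For distinct numbers, this is possible exactly when an explicit linear matrix inequality is feasible. It follows that $[a,b]$ subtends an angle of at least $150^\circ$ at each of these nonreal eigenvalues, which is sharp. It also follows that their $m$th largest imaginary part is $\mathcal O((b-a)\log(m+1)/m)$, independently of $n$. When only two eigenvalues are real, a semidefinite program finds the TRS of least optimal value with the given spectrum and radius. A generic TRS with a nonreal eigenvalue is not determined by its spectrum, and $2^{n-1}$ inequivalent problems can share one spectrum.

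**Key words.** Trust-region subproblem, inverse eigenvalue problem, secular equation, moment problem, prescribed critical points

**AMS subject classifications.** 15A22, 15A29, 30C15, 90C20

## 1. Introduction.

Given symmetric $A,B\in\mathbb R^{n\times n}$ with $B\succ0$, a vector $g\in\mathbb R^n$ and a radius $\Delta>0$, the trust-region subproblem (TRS) reads

$$\underset{\|p\|_B\le\Delta}{\text{minimize}}\quad f(p)=g^\top p+\tfrac12p^\top Ap, \tag{1.1}$$

where $\|p\|_B^2=p^\top Bp$. Adachi, Iwata, Nakatsukasa and Takeda [1], extending work of Gander, Golub and von Matt [4], solve (1.1) by means of the pencil

$$\tilde M(\lambda)=\begin{bmatrix}-B&A+\lambda B\\ A+\lambda B&-gg^\top/\Delta^2\end{bmatrix}.$$

We refer to its $2n$ eigenvalues as the *spectrum* of the TRS. A real number $\lambda$, of either sign, is a *multiplier* if $(A+\lambda B)p=-g$ for some real $p$ with $\|p\|_B=\Delta$. All multipliers are eigenvalues. The rightmost eigenvalue is real, and it yields the solution when that lies on the boundary [1, Sec. 3].

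For generic data and small $\Delta$, however, only two eigenvalues are real. The others belong to no real stationary point, yet they are what an eigensolver has to filter out. What can these nonreal eigenvalues be, and how much do they reveal about the TRS? Our main result answers the first question.

THEOREM 1.1. *Let $a<b$, and let $z_1,\dots,z_m$ satisfy $a<\operatorname{Re}z_k<b$ and $\operatorname{Im}z_k>0$. Put $r=m+1$ and*
$$\Lambda=(\lambda_1,\dots,\lambda_{2r})=(a,b,z_1,\bar z_1,\dots,z_m,\bar z_m).$$
*The following are equivalent.*

(i) *Some TRS, of any dimension, has $a,b$ among its multipliers and $z_1,\dots,z_m$ among its eigenvalues, counting multiplicities.*

(ii) *Some TRS of dimension $r$ has spectrum exactly $\Lambda$.*

*If the $z_k$ are distinct, both are equivalent to the next condition.*

(iii) *There is a vector of the form $v=(0,0,\xi_1,\bar\xi_1,\dots,\xi_m,\bar\xi_m)$ such that $P(v)\succeq0$, where*
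$$P(v)_{jk}=\frac{\bar v_j-v_k}{\bar\lambda_j-\lambda_k}\quad(\bar\lambda_j\ne\lambda_k),\qquad P(v)_{jk}=1\quad(\bar\lambda_j=\lambda_k).$$

The substance lies in the implication from (i) to (ii). It says that eigenvalues can be discarded: two multipliers, together with any selection of the conjugate pairs between them, again form a complete spectrum. A statement about $m$ pairs in a large TRS thus reduces to one in dimension $m+1$. In this way we find the exact region available to a single eigenvalue (Theorem 5.1) and a dimension-free clustering bound (Theorem 5.2).

Earlier work related to these questions falls into three groups.

1. *Eigenvalues of the pencil.* Besides the rightmost eigenvalue, the second rightmost one has been studied for its connection with the local nonglobal minimizer [12, 13]. Rontsis, Goulart and Nakatsukasa [12, Lemmas 4 and 5] show that no nonreal eigenvalue lies directly above a real $\lambda$ with $\|(A+\lambda B)^{-1}g\|_B\le\Delta$. They also count the secular roots in the resulting half-planes. Theorem 5.1 enlarges the excluded vertical line through a multiplier to a double sector of the best possible opening.
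2. *Rational functions with prescribed critical points.* Generically, the eigenvalues are the critical points of the Lagrangian dual function, which is rational of degree $n+1$. Goldberg [5] counted complex rational functions with given critical points. Eremenko and Gabrielov [2, 3] settled the case in which all these points are real, and Mukhin and Tarasov [10] bounded the number of real solutions from below. For nonreal points these results do not decide whether the poles can be real and the residues of the sign that a TRS requires.
3. *Blaschke products.* Heins [6] proved that every finite list in the disk is the critical set of an essentially unique finite Blaschke product. This corresponds to the formal limit $\Delta=0$ of our problem. The product solves an extremal problem of Nehari [11]; see Kraus and Roth [8]. Semmler and Wegert [14] connect it with moment problems and electrostatic equilibria.

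From the third group we borrow the idea that an extremal function should have no critical points beyond the prescribed ones. The usual proof compares hyperbolic metrics, which is not possible here because the dual function does not map half-planes into half-planes. Indeed, existence and uniqueness can both fail. We use convex duality instead, together with a differential identity for the dual certificate.

Section 2 restates the problem in terms of measures, and Sections 3 and 4 prove Theorem 1.1. Section 5 locates the nonreal eigenvalues, and Section 6 examines what the spectrum determines. Pseudocode and an example are given in Section 7.

**Notation.** Except for the arcsine measure in Section 5.2, a *measure* is a nonnegative measure on $\mathbb R$ with finite support. The points of its support are its *atoms*, and $\delta_x$ is the unit mass at $x$. For a list $\Lambda$ as in Theorem 1.1, with $m=0$ allowed, we write $\chi(z)=\prod_{k=1}^{2r}(z-\lambda_k)$.

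## 2. Real and nonreal eigenvalues.

**2.1. The secular function.** Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of the pencil $A+\lambda B$, with $B$-orthonormal eigenvectors $w_j$. Define

$$c_j=\frac{(w_j^\top g)^2}{\Delta^2},\qquad \nu=\sum_jc_j\delta_{\mu_j},\qquad s_\nu(z)=1-\int\frac{d\nu(x)}{(z-x)^2}.$$

By [1, (3.4)–(3.5)], $\det\tilde M(z)$ is a nonzero constant multiple of

$$s_\nu(z)\prod_{j=1}^n(z-\mu_j)^2. \tag{2.1}$$

We call two problems *equivalent* if they have the same $\mu_j$ and the same $\nu$. They then differ by a linear change of variables and a positive scaling of $f$.

A TRS is *reduced* if the $\mu_j$ are distinct and all $c_j>0$. In that case its spectrum consists of the $2n$ zeros of $s_\nu$. A TRS that is not reduced has a multiple real eigenvalue. Every nonzero measure comes from a reduced TRS, namely $A=-\operatorname{diag}(\mu_j)$, $B=I$, $g=\Delta(\sqrt{c_j})_j$.

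Every real zero of $s_\nu$ is a multiplier. Conversely, writing $(A+aB)p=-g$ in the basis $w_j$ shows that a multiplier $a$ is not an atom and satisfies $s_\nu(a)\ge0$. This includes the hard case.

Suppose that $\nu\ne0$. Then $s_\nu$ is strictly concave on each interval free of atoms. It has exactly one real zero to the left of all atoms and one to the right, both simple. At a nonreal zero $z$, taking imaginary parts gives

$$\sum_j\frac{c_j(\mu_j-\operatorname{Re}z)}{|z-\mu_j|^4}=0, \tag{2.2}$$

so $\operatorname{Re}z$ lies in the convex hull of the atoms. Moreover, if $x\in\mathbb R$ is not an atom, then

$$|1-s_\nu(x+\mathrm iy)|<1-s_\nu(x)\qquad(y\ne0), \tag{2.3}$$

as in [12, Lemma 4]. Hence the real part of every nonreal eigenvalue lies strictly between two consecutive multipliers. In particular, Theorem 1.1 covers the whole nonreal spectrum.

**2.2. Admissible measures and realizations.** Fix $\Lambda$ as in Theorem 1.1.

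DEFINITION 2.1. *A measure $\nu$ is* admissible *if it has no atom at $a$ or $b$, the values $s_\nu(a),s_\nu(b)$ are nonnegative, and $s_\nu$ vanishes at $z_1,\dots,z_m$ with at least the listed multiplicities. It is* inner *if its atoms lie in $(a,b)$. It is a* realization *if the zeros of $s_\nu$ are exactly $\Lambda$.*

Condition (i) provides an admissible measure, and (ii) is equivalent to the existence of a realization. A realization is inner and admissible. It has $r$ atoms $\mu_1<\dots<\mu_r$, and with $Q(z)=\prod_j(z-\mu_j)$ it satisfies

$$s_\nu=\chi/Q^2,\qquad c_j=-\chi(\mu_j)/Q'(\mu_j)^2. \tag{2.4}$$

It is therefore determined by its atoms. Since $(x-a)^{-2}+(x-b)^{-2}\ge8(b-a)^{-2}$ on $(a,b)$, every inner admissible measure obeys

$$\nu(\mathbb R)\le(b-a)^2/4. \tag{2.5}$$

The number of realizations is at most $C_r=\frac1{r+1}\binom{2r}r$. To see this, write $z+\sum_jc_j/(z-\mu_j)=R/Q$, so that $R'Q-RQ'=\chi$. The plane spanned by $R,Q$ determines $Q$. The Wronski map on planes of polynomials of degree at most $r+1$ is finite of degree $C_r$ [5], [3, Sec. 1.1], which gives the bound.

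## 3. Discarding eigenvalues by an extremal problem.

Admissibility consists of $2r$ linear conditions on $\nu$, so general convexity arguments reduce the number of atoms only to $2r$. We need $r$ atoms, as in Gaussian quadrature. The classical theory [9] does not supply them, because our kernels need not form a Chebyshev system: in Section 7 two different $r$-point measures satisfy the same $2r$ equations.

**3.1. Key identities.** Let $\mathcal U$ be the space of functions $U=T/\chi$, where $T$ is a real polynomial of degree less than $2r$. Put

$$\gamma(U)=-\lim_{z\to\infty}zU(z),\qquad\gamma_a(U)=-\operatorname{Res}_aU,\qquad\gamma_b(U)=-\operatorname{Res}_bU.$$

The polynomial $\chi^2U'$ takes the value $\chi'(a)^2\gamma_a(U)$ at $a$, and similarly at $b$. In particular, $\gamma_a(U),\gamma_b(U)\ge0$ if $U'\ge0$ on $(a,b)$.

LEMMA 3.1. *Every admissible measure satisfies*

$$\gamma(U)=\int U'\,d\nu+s_\nu(a)\gamma_a(U)+s_\nu(b)\gamma_b(U)\qquad(U\in\mathcal U). \tag{3.1}$$

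*The inner admissible measures are exactly the measures $\nu=\chi^2\sigma$, where $\sigma$ is a measure on $[a,b]$ with*

$$\int\chi^2U'\,d\sigma=\gamma(U)\qquad(U\in\mathcal U). \tag{3.2}$$

*In this correspondence $s_\nu(a)=\chi'(a)^2\sigma(\{a\})$, and likewise at $b$.*

*Proof.* Let $\nu$ have no atom at $a$ or $b$. The finite residues of $Us_\nu$ sum to $-\gamma(U)$, and the residue at an atom $\mu_j$ is $-c_jU'(\mu_j)$. Hence the right side of (3.1) minus the left side is the sum of the residues at the $z_k$ and $\bar z_k$. These vanish if $\nu$ is admissible. This proves (3.1), and also (3.2) with the stated endpoint masses.

Conversely, (3.2) extends by linearity to complex $T$. Apply it to the partial fractions $(z-\lambda)^{-l}$, where $\lambda\in\Lambda$ and $l$ is at most the multiplicity of $\lambda$. Comparison with the residue formula gives the stated values of $s_\nu$ at $a,b$, and the required zeros at the $z_k$. ∎

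The next lemma is the mechanism that excludes unwanted eigenvalues.

LEMMA 3.2. *Let $\nu=\sum_jc_j\delta_{\mu_j}\ne0$ be inner. Let $V$ be a nonconstant real rational function without poles in $(a,b)$ and with $V'\ge0$ there. Put $u_j=V(\mu_j)$, and suppose that*

$$-V(z)s_\nu(z)=E(z)+\sum_j\frac{c_ju_j}{(z-\mu_j)^2}, \tag{3.3}$$

*where $E(z)=\alpha z+\beta/(t-z)$ with $\alpha,\beta\ge0$ and $t\in\mathbb R\setminus[a,b]$. Then $s_\nu<0<V'$ on $(a,b)$ away from the atoms. Moreover, every nonreal zero of $s_\nu$ is a pole of $V$ of the same order.*

*Proof.* Differentiating (3.3) and using $s_\nu'=2\sum_jc_j(z-\mu_j)^{-3}$, we obtain

$$-V'(z)s_\nu(z)=E'(z)+2\sum_jc_j\frac{V(z)-u_j}{(z-\mu_j)^3}. \tag{3.4}$$

Since $V$ is strictly increasing on $(a,b)$, the right side is positive there, away from the atoms. This gives the first assertion.

Now let $z=x+\mathrm iy$, $y>0$, be a zero of $s_\nu$. Then $\nu$ has at least two atoms, and $x\in(a,b)$. By (2.2), the imaginary part of the right side of (3.3) equals

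$$\operatorname{Im}E(z)+2y\sum_jc_j\frac{(V(\mu_j)-V(x))(\mu_j-x)}{|z-\mu_j|^4}>0.$$

Thus $Vs_\nu$ is finite and nonzero at $z$, and by symmetry at $\bar z$. ∎

**3.2. Finding a realization.** The total mass of $\nu$ is $g^\top B^{-1}g/\Delta^2$. We show that maximizing it removes all unwanted eigenvalues at once.

THEOREM 3.3. *Suppose that an inner admissible measure exists. Then exactly one such measure, denoted by $\nu_\Lambda$, has the largest total mass, and $\nu_\Lambda$ is a realization. Every other inner admissible $\nu$ satisfies*

$$s_\nu(t)>s_{\nu_\Lambda}(t)\qquad\text{for all }t\in\mathbb R\setminus[a,b]. \tag{3.5}$$

*Proof.* Fix $t\notin[a,b]$ and $\theta\in[0,1]$, and put $H(z)=(1-\theta)z+\theta/(t-z)$. We maximize $\int H'd\nu$ over the inner admissible measures.

Let $K\subset\mathcal U^*\times\mathbb R$ be the convex cone generated by the points

$$\big(U\mapsto(\chi^2U')(x),\ (\chi^2H')(x)\big),\qquad x\in[a,b].$$

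For $U_0=1/(a-z)+1/(b-z)\in\mathcal U$, the polynomial $\chi^2U_0'$ is positive on $[a,b]$. Hence $K$ and its projection $K_0$ to $\mathcal U^*$ are closed, and the fiber of $K$ over $\gamma$ is compact. By Lemma 3.1 the maximum, say $\eta$, is attained.

Separate $K$ from the ray $\{(\gamma,y):y>\eta\}$. This gives $(U,\tau)\ne0$ with $\tau\ge0$ such that

$$U'\ge\tau H'\ \text{ on }(a,b),\qquad\gamma(U)=\tau\eta.$$

Put $V=U-\tau H$. It is nonconstant, because $U(\infty)=0$ and $H$ has a pole at $t$ or $\infty$, where $U$ has none.

Let $\nu$ be any maximizer. It is nonzero: for $m\ge1$ the function $s_\nu$ has zeros, and for $m=0$ a small atom is admissible. By (3.1),

$$0=\int V'd\nu+s_\nu(a)\gamma_a(U)+s_\nu(b)\gamma_b(U).$$

All three terms are nonnegative, so they vanish. Therefore $V'(\mu_j)=0$ at each atom, and $Vs_\nu$ has no pole at $a$ or $b$. By admissibility it has none at the $z_k,\bar z_k$. Comparing the principal parts at the $\mu_j$ and $t$, and the expansions at infinity, we obtain (3.3) with

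$$E(z)=\tau(1-\theta)z+\frac{\tau\theta s_\nu(t)}{t-z}.$$

Here $s_\nu(t)>0$, since $\nu$ is inner and $s_\nu(a),s_\nu(b)\ge0$.

Lemma 3.2 now shows that $s_\nu<0$ on $(a,b)$. Hence $a$ and $b$ are its only real zeros, and they are simple. The lemma also shows that its nonreal zeros, with multiplicities, are among the roots of $\chi$. So $\nu$ is a realization.

By (2.4), the average of two distinct realizations has more than $r$ atoms and is not a realization. The maximizer is therefore unique for each $\theta$. For each of the finitely many realizations, the set of $\theta$ for which it is the maximizer is closed. These sets partition $[0,1]$, so only one is nonempty. Taking $\theta=0$ and $\theta=1$ proves the theorem. ∎

## 4. Dealing with atoms outside the interval.

Theorem 3.3 suffices when $a$ and $b$ are the extreme multipliers. In general an admissible measure also has atoms outside $[a,b]$. We handle these by continuation, after examining the lists at which continuation could stop.

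**4.1. Rigid lists.** For a measure with atoms $\mu_j$ and weights $c_j$, define the weighted Laplacian

$$(Lu)_j=\sum_{i\ne j}c_i\frac{u_j-u_i}{(\mu_j-\mu_i)^2}. \tag{4.1}$$

When $E(z)=\tau z$, equation (3.3) can be rewritten as

$$V(z)+\tau z=\sum_ic_i\frac{V(z)-u_i}{(z-\mu_i)^2}. \tag{4.2}$$

If $V(\mu_j)=u_j$ and $V'(\mu_j)=0$, letting $z\to\mu_j$ gives

$$u_j+\tau\mu_j=(Lu)_j+\tfrac12c_jV''(\mu_j). \tag{4.3}$$

LEMMA 4.1. *Let $\nu$ be a realization. Suppose that a nonzero $U\in\mathcal U$ satisfies $U'\ge0$ on $(a,b)$ and $\gamma(U)\le0$. Then the atoms of every admissible measure, inner or not, are among those of $\nu$.*

*Proof.* By (3.1), $\gamma(U)=0$ and $U'(\mu_j)=0$ for all $j$. These are interior minima of $U'$, so $U''(\mu_j)=0$. Comparing principal parts gives

$$-Us_\nu=N,\qquad N(z)=\sum_j\frac{c_ju_j}{(z-\mu_j)^2},\qquad u_j=U(\mu_j).$$

Lemma 3.2 shows that $U'>0$ on $(a,b)$ away from the $\mu_j$.

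By (4.3) we have $u=Lu$, and hence $\sum_jc_ju_j=0$. The $u_j$ increase strictly and are not all zero. Consequently $\sum_jc_ju_jy_j>0$ for every strictly increasing sequence $y_j$.

For $x>b$ this gives $N(x)>0$ and $N'(x)<0$, while $s_\nu(x)>0$ and $s_\nu'(x)>0$. For $x<a$ it gives $N(x)<0$ and $N'(x)<0$, while $s_\nu(x)>0$ and $s_\nu'(x)<0$. In both cases

$$U'=(Ns_\nu'-N's_\nu)/s_\nu^2>0.$$

So $U'>0$ at every real point other than $a$, $b$ and the $\mu_j$. For any admissible measure, (3.1) now expresses $0$ as a sum of nonnegative terms, and the claim follows. ∎

**4.2. Continuation to an inner measure.**

PROPOSITION 4.2. *If $\Lambda$ has an admissible measure, then it has a realization.*

*Proof.* Keep $a,b,m$ fixed, and let $S=\{z:a<\operatorname{Re}z<b,\ \operatorname{Im}z>0\}$. Let $\mathcal F\subset S^m$ consist of the lists $Z=(z_1,\dots,z_m)$ that have a realization. The atoms and weights of realizations are bounded, by (2.5), and (2.1) depends continuously on them. Hence $\mathcal F$ is closed in $S^m$.

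We claim that $Z\in\mathcal F$ is an interior point if it has an admissible measure with more than $r$ atoms. Otherwise $Z$ is a limit of lists $Z^{(l)}\notin\mathcal F$, with polynomials $\chi_l$. By Theorem 3.3 these lists have no inner admissible measure, so $\gamma$ lies outside the corresponding closed cone $K_0$. Separation gives polynomials $T_l$ of unit coefficient norm with $(T_l/\chi_l)'\ge0$ on $(a,b)$ and $\gamma(T_l/\chi_l)<0$. A subsequential limit satisfies the hypotheses of Lemma 4.1, which allows at most $r$ atoms. This proves the claim.

Now let $\nu$ be admissible for $Z$. Choose $a<a'<b'<b$ so that $J=[a',b']$ contains all atoms of $\nu$ in $(a,b)$. Let $\nu_0$ put mass $h^2$ at each of these atoms, and at each point of a grid of spacing $h$ running from $a'$ to $b'$. Then $s_{\nu_0}<0$ on $J$ away from the atoms, and $\nu_0(\mathbb R)=\mathcal O(h)$. Define

$$\nu_t=\nu_0+t(1-\sqrt h)\,\nu,\qquad s_t=s_{\nu_t},\qquad0\le t\le1.$$

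For small $h$, each $\nu_t$ has more than $r$ atoms and $s_t(a),s_t(b)>0$. As $h\to0$, the function $s_1$ tends to $s_\nu$ locally uniformly in $S$. By Hurwitz's theorem it has a list of zeros $Z'$ tending to $Z$. Since $\mathcal F$ is closed, it suffices to prove $Z'\in\mathcal F$.

Fix such an $h$. In the strip $a\le\operatorname{Re}z\le b$ the functions $s_t$ all have the same double poles, and their zeros are uniformly bounded. By (2.3) there are no zeros on the two boundary lines, and there are none on $J$. Zeros in $[a,a')$ or $(b',b]$ are simple, because $s_t$ is concave on these intervals and positive at $a$ and $b$. A conjugate pair therefore cannot reach the real axis as $t$ varies.

It follows that the zeros of $s_t$ in $S$ are constant in number and can be labeled continuously in $t$. We obtain a path $Z_t$ in $S^m$ such that $Z_1=Z'$ and $\nu_t$ is admissible for $Z_t$. The set $\{t:Z_t\in\mathcal F\}$ is closed, and it is open by the claim. It contains $0$ by Theorem 3.3, since $\nu_0$ is inner. Hence it contains $1$. ∎

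**4.3. Proof of Theorem 1.1.** Proposition 4.2 gives (i)$\Rightarrow$(ii), and the converse follows from Section 2. Assume now that the $z_k$ are distinct, and write $e_k(x)=1/(x-\lambda_k)$ for real $x$. We have

$$\bar e_je_k=\frac{\bar e_j-e_k}{\bar\lambda_j-\lambda_k}\quad(\bar\lambda_j\ne\lambda_k),\qquad\bar e_je_k=e_k^2\quad(\bar\lambda_j=\lambda_k). \tag{4.4}$$

Suppose that $\nu$ is a realization, and put $v_k^0=\int e_k\,d\nu$. Then $P(v^0)=[\int\bar e_je_k\,d\nu]\succeq0$, and $P(v^0)_{12}<0$ because $\nu$ is inner. For $v^1=(\lambda_k)_k$, the matrix $P(v^1)$ has all entries equal to $1$. Some convex combination $v$ of $v^0$ and $v^1$ therefore has $P(v)\succeq0$ and $P(v)_{12}=0$, that is, $v_1=v_2$. Subtracting this real number from all entries of $v$ gives (iii).

Conversely, assume (iii). Define a linear functional on the span of the $e_k$ and $e_k^2$ by $\ell(e_k)=v_k$ and $\ell(e_k^2)=1$. It is real on real functions, and by (4.4) it satisfies $\ell(U^2)\ge0$ for $U\in\mathcal U$.

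We use a standard fact about the truncated Hamburger problem [9]. A functional on polynomials of degree at most $2d$ that is nonnegative on squares is a finite nonnegative combination of real point evaluations and the coefficient of $x^{2d}$. Thus there are a measure $\sigma$ and $\beta\ge0$ with

$$\ell(T/\chi^2)=\int T\,d\sigma+\beta$$

for every monic $T$ of degree $4r-2$. Put $\nu=\chi^2\sigma$. Taking $T=\chi^2e_k^2$, we find that $s_\nu=\beta$ at each of $z_1,\dots,z_m$, and that $s_\nu(a),s_\nu(b)\ge\beta$.

If $\beta\ge1$, the choices $k=1,2$ force $\sigma=0$ and $\beta=1$. Then $P(v)_{12}=\ell(e_1e_2)=1$, which contradicts $v_1=v_2$. Hence $\beta<1$, and $\nu/(1-\beta)$ is admissible. Proposition 4.2 gives (ii). ∎

## 5. Location of the nonreal eigenvalues.

Below we freely apply real affine maps $z\mapsto\alpha z+\beta$ with $\alpha>0$. They preserve realizability, the weights being multiplied by $\alpha^2$.

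**5.1. One eigenvalue lies in a lens.**

THEOREM 5.1. *Let $z$ be a nonreal eigenvalue of a TRS, and let $a,b$ be any multipliers with $a<\operatorname{Re}z<b$. Then the triangle with vertices $a,z,b$ has an angle of at least $150^\circ$ at $z$. Conversely, every such triangle occurs for a TRS with $n=2$.*

*Proof.* By Theorem 1.1 we may assume that $n=2$ and that the spectrum is $a,b,z,\bar z$, with $z=x+\mathrm iy$ and $y>0$. After a translation the atoms are $-d$ and $d$. With $c=c_1+c_2$, we then have

$$\chi(\lambda)=\lambda^4+\chi_2\lambda^2+\chi_1\lambda+\chi_0,\qquad\chi_2=-2d^2-c,\qquad\chi_0=d^4-cd^2.$$

The roots sum to zero, so $a=-x-q$ and $b=-x+q$ with $q>0$. In these terms $\chi_2=y^2-q^2-2x^2$ and $\chi_0=(x^2+y^2)(x^2-q^2)$. Put

$$\zeta=(z-a)(\bar z-b)=4x^2+y^2-q^2-2\mathrm iqy.$$

Evaluating $\chi_2^2+12\chi_0$ in both ways gives

$$(\operatorname{Re}\zeta)^2-3(\operatorname{Im}\zeta)^2=(c-4d^2)^2\ge0. \tag{5.1}$$

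The angle at $z$ is $|\arg\zeta|$, so it is at most $30^\circ$ or at least $150^\circ$. Now $s_\nu(z)=0$ and (2.5) give $y^2\le c\le q^2$. One of $x-a$ and $b-x$ is thus at least $y$, and the angle is at least $45^\circ$. This proves the first assertion.

For the converse, take $d=1$ and weights $2(1\pm t)$ with $|t|<1$, so that

$$\chi(\lambda)=\lambda^4-6\lambda^2+8t\lambda-3.$$

Since $c=4$, we have $s_\nu<0$ on $(-1,1)$, and there is a nonreal pair. By (5.1) its angle is exactly $150^\circ$. As $t\to\pm1$ the polynomial tends to $(\lambda\mp1)^3(\lambda\pm3)$. After normalizing $a$ and $b$, the point $z$ therefore sweeps the whole open arc on which the angle is $150^\circ$.

If the angle is larger, shrink $[a,b]$ toward $\operatorname{Re}z$ until it equals $150^\circ$. A realization for the smaller interval is admissible for the original one, and Theorem 3.3 applies. ∎

In particular, $|\operatorname{Im}z|\le(1-\sqrt3/2)(b-a)$, where $a,b$ may be taken to be consecutive multipliers. Since the other two angles are less than $30^\circ$, we also have

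$$|\operatorname{Re}z-\lambda|>\sqrt3\,|\operatorname{Im}z|$$

for every nonreal eigenvalue $z$ and every multiplier $\lambda$. Both constants are optimal. For the largest multiplier, this is the sharp quantitative form of [1, Prop. 3.4].

**5.2. Many eigenvalues cluster near the real axis.** For $z\in\mathbb C$, let $\rho(z)=|w+\sqrt{w^2-1}|\ge1$ with $w=(2z-a-b)/(b-a)$. This is the parameter of the ellipse through $z$ with foci $a,b$. It is the factor by which the Chebyshev polynomials of $[a,b]$ grow at $z$, asymptotically, per degree.

THEOREM 5.2. *Under condition* (i) *of Theorem* 1.1, *and in any dimension,*

$$\prod_{k=1}^m\rho(z_k)\le15\sqrt{m+1}. \tag{5.2}$$

*For every sufficiently large $m$ there is an example in which the product exceeds $\frac17\sqrt{m+1}$.*

*Proof.* Normalize $[a,b]=[-1,1]$, and take a realization $\nu$, which has $r=m+1$ atoms. The arcsine measure $d\omega=dx/(\pi\sqrt{1-x^2})$ satisfies $\int\log|x-z|\,d\omega(x)=\log(\rho(z)/2)$. Hence (2.4) gives

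$$2\sum_k\log\rho(z_k)=\int\log|s_\nu|\,d\omega. \tag{5.3}$$

Let $F(x)=\sum_jc_j/(\mu_j-x)$. On $(-1,1)$ we have $|s_\nu|=F'-1<F'$. Since $F$ increases between its poles, $\int_{\mathbb R}F'/(1+F^2)\,dx=r\pi$. Jensen's inequality and $\int\log\sqrt{1-x^2}\,d\omega=-\log2$ therefore yield

$$\int\log\frac{F'}{1+F^2}\,d\omega\le\log(2r).$$

The set where $|F|>t$ has length $2\sum_jc_j/t$. This is Boole's identity, obtained by summing the roots of $F=\pm t$. By (2.5) the length is at most $2/t$. A subset of $[-1,1]$ of length $2e$ has $\omega$-measure at most $\frac2\pi\arccos(1-e)\le\sqrt e$. Consequently

$$\int\log(1+F^2)\,d\omega\le\log2+2\int_1^\infty\omega(|F|>t)\frac{dt}t\le\log2+4.$$

Adding the two bounds in (5.3) gives $\prod_k\rho(z_k)\le2\exp(2)\sqrt r$, which proves (5.2).

For the example, take $\mu_j=-\cos\frac{(2j-1)\pi}{2r}$ and $c_j=\frac2{3r}(1-\mu_j^2)^2$, with $r\ge2$. At $x=\cos t$ we have $\frac1r\sum_j(x-\mu_j)^{-1}=\tan rt/\sin t$. Polynomial division then gives $F(x)=\frac23x^3-x-\frac23\sin^3t\,\tan rt$, and so

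$$s_\nu(\cos t)=-\frac{2r}3\,\frac{\sin^2t}{\cos^2rt}\left(1-\frac{3\cos^2rt}r+\frac{3\sin2rt}{2r\tan t}\right).$$

For $0<t<\pi/2$ the last term is negative only if $2rt>\pi$, so it is at least $-3/\pi$. It is symmetric about $t=\pi/2$. The bracket therefore exceeds $0.04$ when $r\ge600$, and $\nu$ is a realization with real zeros $\pm1$. The functions $\log\sin^2t$ and $\log\cos^2rt$ have the same mean on $(0,\pi)$. Thus (5.3) gives $\prod_k\rho(z_k)^2\ge0.08\,r/3>r/49$. ∎

The ellipse through $z$ has semiminor axis $\frac{b-a}2\sinh\log\rho(z)$. Applying (5.2) to the $m$ highest eigenvalues between $a$ and $b$, we see that the $m$th of them satisfies

$$\operatorname{Im}z\le\frac{b-a}2\,\sinh\frac{\log(15\sqrt{m+1})}m .$$

## 6. What the spectrum determines.

**6.1. A sharp bound for the optimal value.** Although the nonreal eigenvalues belong to no real stationary point, each of them improves a lower bound for (1.1).

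COROLLARY 6.1. *Consider a TRS with $g\ne0$, measure $\nu$ and optimal value $f_*$. Let $\Lambda$ consist of its leftmost and rightmost eigenvalues and any selection of its nonreal pairs. Let $f_\Lambda$ be the optimal value of the reduced TRS with measure $\nu_\Lambda$ and the same radius. Then $f_*\ge f_\Lambda$, with equality if and only if $\nu=\nu_\Lambda$. Adding a pair to $\Lambda$ strictly increases $f_\Lambda$.*

*Proof.* The measure $\nu$ is inner and admissible. For both problems the optimality conditions [1, Thm. 1.1] hold with $\lambda_*=\max(b,0)$. At a solution $p_*$ they give

$$f_*=\tfrac12g^\top p_*-\tfrac12\lambda_*\Delta^2=-\frac{\Delta^2}2\Big(\lambda_*+\int_{\lambda_*}^\infty(1-s_\nu(t))\,dt\Big).$$

Now apply (3.5). For the last assertion, note that a realization of the longer list is inner and admissible for the shorter one, and has too many atoms to equal $\nu_\Lambda$. ∎

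**6.2. Isospectral problems.** A reduced TRS has $2n$ parameters $(\mu,c)$ and $2n$ eigenvalues, so one might expect the spectrum to determine it. Generically, a single nonreal pair rules this out.

THEOREM 6.2. (a) *Suppose that a TRS has a nonreal eigenvalue, that its real eigenvalues are simple, and that $1$ is not an eigenvalue of the matrix $L$ in* (4.1). *Then an inequivalent TRS has the same spectrum. For fixed reduced data $A,B,g$, the last two assumptions exclude at most $2n-2$ radii.*

(b) *For every $n$ there is a nonempty open set of spectra with two real eigenvalues, each shared by at least $2^{n-1}$ inequivalent problems.*

*Proof.* (a) Let $\Phi$ map $(\mu,c)$, with $\mu_1<\dots<\mu_n$ and all $c_j>0$, to the monic polynomial (2.1). Suppose that $(\dot\mu,\dot c)$ lies in the kernel of its derivative. Then

$$\dot s_\nu=2s_\nu\sum_i\frac{\dot\mu_i}{z-\mu_i}.$$

The left side has zero residue at each $\mu_j$. With $\dot\mu_j=c_ju_j$, the residue of the right side is $2c_j(u-Lu)_j$. At the given TRS this forces $\dot\mu=0$, and then $\dot c=0$. So the given TRS is a regular point of $\Phi$.

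Let $m\ge1$ be its number of nonreal pairs. Let $Y$ be the connected open set of real monic polynomials of degree $2n$ that have $m$ nonreal pairs and simple real roots. The map $\Phi:\Phi^{-1}(Y)\to Y$ is proper. Indeed, bounded spectra give bounded $(\mu,c)$ by (2.5), and a limit with $c_j=0$ or $\mu_j=\mu_{j+1}$ has a multiple real eigenvalue.

The map is not onto, because $Y$ contains polynomials whose rightmost roots are nonreal. Its degree modulo $2$ is therefore zero, and no regular value has exactly one preimage. Hence the given TRS is not the only one with its spectrum.

Finally, $L$ is singular and proportional to $\Delta^{-2}$, so it has the eigenvalue $1$ for at most $n-1$ radii. By strict concavity, each of the $n-1$ gaps between the atoms contains a multiple zero of $s_\nu$ for just one radius.

(b) By (2.4), distinct points $\mu_1,\dots,\mu_r\in(a,b)$ are the atoms of a realization exactly when $\chi/Q^2$ has no residues. This gives the Stieltjes equations

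$$\frac{\chi'(\mu_j)}{\chi(\mu_j)}=\sum_{i\ne j}\frac2{\mu_j-\mu_i},\qquad j=1,\dots,r. \tag{6.1}$$

For $r=1$ there is one solution, and its Jacobian is nonsingular. We double the number of nonsingular solutions by adding roots on a much smaller scale, a device also used in [3, Sec. 1.3].

Let $G(y)=y^3-3y-18=(y-3)(y^2+3y+6)$, and put

$$\chi_\varepsilon(z)=\frac{\chi(z)}{z-b}\,\varepsilon^3G\Big(\frac{z-b}\varepsilon\Big),\qquad\mu_{r+1}=b+\varepsilon y.$$

For small $\varepsilon>0$ the real roots of $\chi_\varepsilon$ are $a$ and $b+3\varepsilon$. Write down (6.1) for $\chi_\varepsilon$, and multiply the last equation by $\varepsilon$. The system extends smoothly to $\varepsilon=0$, where it splits into the old system and $G'(y)/G(y)=0$. The latter has the two simple solutions $y=\pm1$.

By the implicit function theorem, each nonsingular solution of the old system gives two of the new one, with atoms in $(a,b+3\varepsilon)$. Induction yields $2^{n-1}$ nonsingular solutions, and these persist under small changes of the spectrum. ∎

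**6.3. Detecting the extremal problem.** The matrix $L$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_jc_ju_jv_j$, and

$$\langle u,Lu\rangle=\sum_{i<j}c_ic_j\frac{(u_i-u_j)^2}{(\mu_i-\mu_j)^2}. \tag{6.2}$$

Its kernel consists of the constant vectors. Let $\kappa$ be its smallest positive eigenvalue.

THEOREM 6.3. *Let $\nu$ be a realization of $\Lambda$, with $r\ge2$. Then $\nu=\nu_\Lambda$ if and only if $\kappa\ge1$. Moreover, $\nu$ is the only realization if and only if $\kappa=1$.*

*Proof.* Let $D$ be the matrix by which $L$ acts on the differences $u_{j+1}-u_j$. Its eigenvalues are the positive eigenvalues of $L$. If $u$ is the indicator of $\{j>k\}$, then $(Lu)_j$ decreases strictly on $j\le k$ and on $j>k$. The off-diagonal entries of $D$ are therefore negative. By the Perron–Frobenius theorem, $D$ has positive left and right eigenvectors for $\kappa$, and $(D-I)^{-1}$ has positive entries if $\kappa>1$.

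It follows that the equation

$$(L-I)u=\tau\mu \tag{6.3}$$

has a strictly increasing solution $u$ for some $\tau\ge0$ exactly when $\kappa\ge1$. One can take $\tau=0$ if $\kappa=1$, and $\tau=1$ if $\kappa>1$. Here a solution of the differenced equation gives one of (6.3) after adding a constant to $u$.

If $\nu=\nu_\Lambda$, take $V$ from the proof of Theorem 3.3 with $\theta=0$. It has $V'=V''=0$ at the atoms, so (4.3) gives (6.3). Hence $\kappa\ge1$.

Conversely, let $u$ be a strictly increasing solution of (6.3), and define $V$ by (3.3) with $E=\tau z$. Then $U=V+\tau z$ belongs to $\mathcal U$, and $V(z)=u_j+\mathcal O((z-\mu_j)^2)$. By (4.3), $V''(\mu_j)=0$. Differentiating (4.2) at $\mu_j$ gives

$$\tfrac16c_jV'''(\mu_j)=\tau+2\sum_{i\ne j}c_i\frac{u_j-u_i}{(\mu_j-\mu_i)^3}>0,$$

so $V$ increases strictly near each atom.

On $(\mu_j,\mu_{j+1})$, equation (3.4) shows that $V'>0$ wherever $u_j\le V\le u_{j+1}$. Thus $V-u_j$ is positive near the left end and has positive derivative at any zero, so it has no zero. Likewise $V-u_{j+1}$, which is negative near the right end, has no zero. Hence $V'>0$ throughout the interval. The same argument with one barrier applies on $(a,\mu_1)$ and $(\mu_r,b)$.

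We have shown that $U'\ge\tau$ on $(a,b)$, with equality at the atoms. By (3.1), $\gamma(U)=\tau\nu(\mathbb R)$. If $\tau=1$, then (3.1) bounds the mass of every inner admissible measure by $\gamma(U)$, so $\nu=\nu_\Lambda$. If $\tau=0$, then Lemma 4.1 and (2.4) show that $\nu$ is the only realization.

It remains to find a second realization when $\kappa\ne1$. For $\kappa<1$ it is $\nu_\Lambda$, and for $\kappa>1$ it is given by Theorem 6.2(a). ∎

COROLLARY 6.4. *A reduced TRS with $\Delta(\mu_n-\mu_1)\le(g^\top B^{-1}g)^{1/2}$ has exactly two real eigenvalues, and its measure is $\nu_\Lambda$ for its spectrum $\Lambda$. Two such problems with the same spectrum are equivalent.*

*Proof.* The case $n=1$ is clear. For $n\ge2$ the hypothesis reads $\sum_jc_j\ge(\mu_n-\mu_1)^2$, so $s_\nu<0$ between the atoms. If $\sum_jc_ju_j=0$, then $\sum_{i<j}c_ic_j(u_i-u_j)^2=\langle u,u\rangle\sum_jc_j$. Thus (6.2) gives $\kappa\ge1$. ∎

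## 7. Pseudocode and an example.

By the truncated Hausdorff theorem [9], numbers $y_0,\dots,y_{4r}$ are the moments of a measure on $[a,b]$ exactly when

$$[y_{i+j}]_{i,j=0}^{2r}\succeq0,\qquad[(a+b)y_{i+j+1}-ab\,y_{i+j}-y_{i+j+2}]_{i,j=0}^{2r-1}\succeq0. \tag{7.1}$$

Write $\ell_y$ for the linear functional with $\ell_y(x^k)=y_k$. Lemma 3.1 turns the extremal problem of Theorem 3.3 into a semidefinite program.

**Algorithm 7.1** Construct a TRS with radius $\Delta$ and spectrum $\Lambda$, for $\Lambda$ as in Theorem 1.1.

1. Maximize $\ell_y(\chi^2)$ subject to (7.1) and $\ell_y(T'\chi-T\chi')=\gamma(T/\chi)$ for $T=1,x,\dots,x^{2r-1}$.
2. If the program is infeasible, report that no TRS of any dimension satisfies (i).
3. Otherwise, compute the eigenvalues $\mu_j$ of the Hankel pencil $[y_{i+j+1}-\mu y_{i+j}]_{i,j=0}^{r-1}$, and obtain $c_j$ from (2.4).
4. Return $A=-\operatorname{diag}(\mu_j)$, $B=I$ and $g=\Delta(\sqrt{c_j})_j$.

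Step 2 is justified by Theorem 1.1. Step 3 is correct because the optimal $\sigma$ in (3.2) has no mass at $a$ or $b$, and hence has exactly the $r$ atoms of $\nu_\Lambda$. By Corollary 6.1, the output has the least optimal value among all problems with this spectrum and radius. Under the hypothesis of Corollary 6.4, it recovers the original TRS up to equivalence. These statements concern exact arithmetic.

*An example.* Let $B=I$ and $\Delta=1$. Both problems below have the spectrum $\{\pm\sqrt{15},\pm\mathrm i\}$, and hence the same optimal multiplier.

| $A$ | $g$ | $\kappa$ | $f_*$ |
|---|---|---|---|
| $\sqrt3\,\operatorname{diag}(1,-1)$ | $(2,2)^\top$ | $2/3$ | $-\frac56\sqrt{15}$ |
| $\sqrt{5/3}\,\operatorname{diag}(1,-1)$ | $\frac4{\sqrt3}(1,1)^\top$ | $8/5$ | $-\frac9{10}\sqrt{15}$ |

The second is the extremal one. In Corollary 6.1 the two real eigenvalues alone give $f_*\ge-\sqrt{15}$, and the nonreal pair improves this to $f_*\ge-\frac9{10}\sqrt{15}$. By Theorem 5.1, a TRS with spectrum $\{\pm b,\pm\mathrm i\}$, $b>0$, exists exactly when $b\ge2+\sqrt3$.

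## 8. Discussion.

Theorem 1.1 describes all possible nonreal spectra relative to two enclosing multipliers. It does not decide when a list with nonreal entries and more than two real entries is an entire spectrum. We also leave open the largest number of realizations of a list $\Lambda$. It lies between $2^{r-1}$ and the Catalan number $C_r$.

Theorems 5.1 and 5.2 show that the spectrum seen by an eigensolver is close to a real interval, apart from a number of outliers that is bounded independently of $n$. The eigenproblem is nonnormal, so this alone is not a convergence theorem for the Arnoldi method. It does provide guaranteed regions on which to base the choice of shifts and polynomial filters.

## REFERENCES

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27(1):269–291, 2017.

[2] A. Eremenko and A. Gabrielov. Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry. *Ann. of Math.*, 155:105–129, 2002.

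[3] A. Eremenko and A. Gabrielov. Elementary proof of the B. and M. Shapiro conjecture for rational functions. arXiv:math/0512370, 2005.

[4] W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114:815–839, 1989.

[5] L. R. Goldberg. Catalan numbers and branched coverings by the Riemann sphere. *Adv. Math.*, 85:129–144, 1991.

[6] M. Heins. On a class of conformal metrics. *Nagoya Math. J.*, 21:1–60, 1962.

[7] C. Horowitz. Zeros of functions in the Bergman spaces. *Duke Math. J.*, 41:693–710, 1974. (Contains product bounds for zero sets analogous to (5.2).)

[8] D. Kraus and O. Roth. Maximal Blaschke products. arXiv:1303.6769, 2013.

[9] M. G. Krein and A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems*. AMS, Providence, RI, 1977.

[10] E. Mukhin and V. Tarasov. Lower bounds for numbers of real solutions in problems of Schubert calculus. *Acta Math.*, 217:177–193, 2016.

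[11] Z. Nehari. A generalization of Schwarz' lemma. *Duke Math. J.*, 14:1035–1049, 1947.

[12] N. Rontsis, P. J. Goulart, and Y. Nakatsukasa. An active-set algorithm for norm constrained quadratic problems. arXiv:1906.04022, 2019.

[13] M. Salahi, A. Taati, and H. Wolkowicz. Local nonglobal minima for solving large scale extended trust region subproblems. arXiv:1512.07628, 2015.

[14] G. Semmler and E. Wegert. Finite Blaschke products with prescribed critical points, Stieltjes polynomials, and moment problems. arXiv:1703.01126, 2017.
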